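# The Submodular Core Exists Below the Factor e/(e−1), up to an Additive Constant: Stable Scheduling of Equal-Length Public Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We study core stability in public event scheduling with busy agents, where all events have the same length. A schedule is stable if no group of agents can use its proportional share of the events to make each of its members better off. We ask for the smallest factor to which stability can always be achieved when a constant additive slack is allowed.

We first show that this factor is at least $3/(3-\ln 2)>1.3$, even for unit-length events. We also show that no polynomial time algorithm guarantees a factor below $e/(e-1)$ unless P = NP. Our main theorem states that a factor strictly below $e/(e-1)$ can nevertheless always be achieved. The theorem holds for all monotone submodular utilities and arbitrary costs, with a slack of a constant number of candidates. Hence existence and efficient computation have different thresholds, unless P = NP. Finally, for unit-length events and agents with agreeable jobs, we show that every factor above $1$ can be achieved, with a slack that depends only on the factor.

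## 1 Introduction

Li, Li, Li and Zhang [14] introduced Public Event Scheduling with Busy Agents (PESBA). An organizer chooses times for public events, and each agent rearranges her own preemptive jobs so as to attend for as long as possible. The time she attends is her *agreement*. They maximize the total agreement. An organizer also has to answer to groups who could do better by scheduling their share of the events themselves. The schedules to which no group can object in this way form the *core*.

Consider three colleagues and nine one-hour events, so that each colleague is entitled to three events. Each of four days has three slots, one for every pair of colleagues. A colleague can come to either of her two slots on a day, but a flexible job prevents her from coming to both. Each colleague also has many slots at which only she is free.

The total agreement is at most $9+4=13$. Let $u_1\le u_2$ be the two smallest agreements, so $u_1+u_2\le 8$. If $u_1\le2$, the first colleague does better alone. Otherwise the two colleagues take their four common slots, add $u_1-3$ and $u_2-3$ private slots, and both gain. So the core is empty.

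From the scheduling perspective, flexibility causes this failure. With rigid jobs and unit-length events, PESBA is an approval-based committee election, and Becker, Greger and Peters [2] recently proved that the core of such an election is never empty.

From the perspective of social choice, flexible jobs make agreements submodular, so we are asking how well the core can be approximated for submodular utilities. The best published factors that we know of are $2$ for equal costs [16] and $67.37$ for general costs [17], and the best lower bound is $1.015$ [17]. The factor $e/(e-1)\approx1.582$ is a natural barrier. Independent rounding of a fractional equilibrium can lose this much, and polynomial time algorithms lose this much even for a single agent with a coverage utility [7]. We show that the true threshold lies strictly below this barrier.

### 1.1 Our Contributions

We scale utilities so that one candidate, or one event, is worth at most $1$ to each agent. An outcome is in the $(\gamma,K)$-core if no group can use its share of the budget to raise each member's utility from $u$ to more than $\gamma u+K$.

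**Main Result 1 (Theorems 2 and 3).** There are absolute constants $\gamma<e/(e-1)$ and $K$ such that the $(\gamma,K)$-core is non-empty for all monotone submodular utilities and arbitrary costs. This covers PESBA with events of a common length. Finding such an outcome is NP-hard, even for PESBA with unit-length events.

The proof buys sets of candidates at random in three phases. The first and last phases are market equilibria, which together give exactly the guarantee $1-1/e$. We design the first market so that this guarantee is tight in only one state of an agent. Agents near that state take part in a greedy middle phase, which helps them whether or not they obtain anything in it.

The margin below $e/(e-1)$ is small, and we do not compute it. The constant $K$ is large, whereas the slack in [16, 17] is one candidate before scaling by the factor. So the theorem improves on those results when utilities exceed an absolute constant.

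**Main Result 2 (Theorem 1).** For every $\gamma<3/(3-\ln2)\approx1.3005$ and every $K$, some PESBA instance with unit-length events has an empty $(\gamma,K)$-core.

This raises the lower bound of $1.015$ in [17], under the definition used there. The utilities in our instance are rank functions of partition matroids.

**Main Result 3 (Theorem 4).** Suppose that events have unit length and every agent's jobs are agreeable, that is, releases and deadlines come in the same order. Then for every $\gamma>1$ there is a constant $K(\gamma)$ such that the $(\gamma,K(\gamma))$-core is non-empty.

Thus, for unit-length events, the multiplicative loss comes from nested job intervals.

### 1.2 Other Related Works

**The Core for Public Goods.** The core of committee elections was introduced in [1], and approximation with both a factor and an additive slack is due to Fain, Munagala and Shah [6]. Skowron [19] extends the existence theorem of [2], up to one project, to additive utilities with costs. Algorithms and hardness for fractional outcomes are studied in [21].

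**Equilibria and Rounding.** Our markets are variants of Lindahl equilibrium [10]. The threshold version is close to Scarf's theorem [18] and to the ordinal equilibrium of Song and Nguyen [20]. The idea of rounding a fractional solution and then spending a small budget on the unlucky agents comes from Jiang, Munagala and Wang [13] and from [17]. Our repair step uses the smoothed Nash welfare of [6, 16].

**The Factor $1-1/e$.** This factor is optimal for submodular maximization in polynomial time [4, 7]. Feige and Vondrák [9] improved on it by a small constant for submodular welfare with demand queries. Their result concerns a sum of utilities for private goods, while the core imposes a condition for every coalition.

## 2 Preliminaries

**Public goods.** There are $n$ agents and a finite set $C$ of candidates. Candidate $o$ has cost $c(o)>0$, and $c(T)=\sum_{o\in T}c(o)$. We scale costs so that the budget is $n$. Agent $i$ has a monotone submodular utility $u_i:2^C\to\mathbb R_{\ge0}$ with $u_i(\emptyset)=0$, scaled so that $u_i(\{o\})\le1$ for all $o$. We write $y_+=\max\{y,0\}$.

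**Definition 1.** Let $\gamma\ge1$ and $K\ge0$. A non-empty set $S$ of agents *blocks* $W\subseteq C$ if some $T\subseteq C$ with $c(T)\le|S|$ satisfies
$$u_i(T)>\gamma\,u_i(W)+K\qquad\text{for all }i\in S.$$
The set $W$ is in the *$(\gamma,K)$-core* if $c(W)\le n$ and no set blocks it.

The definition in [17] compares $u_i(T)$ with $\gamma\max_o u_i(W\cup\{o\})$, which is at most $\gamma u_i(W)+\gamma$. So a blocking set for $K=\gamma$ also blocks in that sense.

**Busy agents.** The timeline consists of slots $1,\dots,H$. Each job has an interval of slots and an integer processing time. Jobs may be preempted, an agent processes at most one job per slot, and each agent's job set is feasible. Her agreement is the largest number of event slots that a feasible job schedule leaves idle.

As a function of the set of event slots, the agreement is a matroid rank function [14]. The matroid is the dual of a transversal matroid. It follows that the agreement is a monotone submodular function of the set of start times.

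With $m$ events of common length $l$, the candidates are the start times, each costs $n/m$, and $u_i$ is the agreement divided by $l$. A set $S$ can thus afford $m|S|/n$ events. If $W$ has fewer than $m$ start times, the remaining events can be placed anywhere.

**Observation 1.** Let $X$ be an interval of slots and $\emptyset\ne F\subseteq X$. Give an agent a rigid unit job at each slot of $X\setminus F$. If $|F|>1$, also give her a job with interval $X$ and processing time $|F|-1$. Then exactly one slot of $X$ is idle, and it can be any slot of $F$.

In this situation we say that she has *one choice among $F$*.

We use three standard facts.

* **(F1)** If $X_1,X_2,\dots\subseteq W$ are disjoint, then $\sum_k\big(u_i(W)-u_i(W\setminus X_k)\big)\le u_i(W)$. This follows from submodularity by telescoping.
* **(F2)** [8] If $g$ is submodular and $T(z)$ keeps each element of $T$ independently with probability $z$, then $\mathbb E\,g(T(z))\ge(1-z)g(\emptyset)+z\,g(T)$.
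* **(F3)** (Efron–Stein, see [3].) If $Z$ is a function of independent variables $\xi_1,\xi_2,\dots$, and $Z_k$ is a function of the variables other than $\xi_k$, then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.

## 3 Hardness

In this section all events have unit length, so an outcome is a set of at most $m$ slots.

### 3.1 Non-existence

**Theorem 1.** For every $1\le\gamma<3/(3-\ln2)$ and every $K\ge0$, there is a PESBA instance with unit-length events whose $(\gamma,K)$-core is empty.

*Proof.* Let $N=qD$ for positive integers $q$ and $D$. Let $\operatorname{cov}(j)$ be the fraction of the $D$-subsets of $[N]$ that meet a fixed $j$-subset, and put
$$\mu=1+\max_{0\le j\le N}\Big(\operatorname{cov}(j)-\frac j{2q}\Big).$$
Only $j<2q$ matters in the maximum. As $D\to\infty$, $\operatorname{cov}(j)$ tends to $1-(1-1/q)^j$. Letting $q\to\infty$ afterwards, $\mu$ tends to
$$1+\max_{0\le y\le2}\Big(1-e^{-y}-\frac y2\Big)=\frac{3-\ln2}2.$$
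So we can fix $q$, $D$ and a rational $\varepsilon>0$ with $\gamma\mu+6\varepsilon\le3/2$. Choose an integer $B$ such that $\varepsilon B$ is a positive integer, $K\le\varepsilon B$ and $4\varepsilon^3B\ge1$.

**The instance.** Create two *types* for every $D$-subset of $[N]$, and call the elements of the subset the *labels* of these types. Let $P$ be the number of types. Each label belongs to $r=P/q$ types, and $r$ is even. Put $M=r/2$.

There is one agent $(A,a)$ for each type $A$ and each $a\in[M]^B$. There are $m=PB$ events, so each type can afford $B$ events.

The timeline has $BM$ windows, indexed by $(b,h)\in[B]\times[M]$. Each window has one slot per label. The timeline also has $m$ private slots for each type. In each window $(b,a_b)$, agent $(A,a)$ has one choice among the labels of $A$. She is free in the private slots of $A$, and has rigid jobs everywhere else.

**Total agreement.** Fix an outcome $W$, and let $\bar u_A$ be the mean agreement of the agents of type $A$. A chosen private slot adds $1$ to $\sum_A\bar u_A$. A window with $j$ chosen slots adds $P\operatorname{cov}(j)/M=2q\operatorname{cov}(j)$. Hence
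$$\sum_A\bar u_A\le m+BM\max_j\big(2q\operatorname{cov}(j)-j\big)=\mu PB.\tag{1}$$

For uniformly random $a$, the agreement of $(A,a)$ is a constant plus a sum of $B$ independent $0/1$ variables. Call the agent *typical* if her agreement is at most $\bar u_A+\varepsilon B$. By Chebyshev's inequality, at least a $1-\varepsilon$ fraction of each type is typical. Since $\gamma\le2$, a typical agent $i$ of type $A$ satisfies
$$\gamma u_i(W)+K\le\gamma\bar u_A+3\varepsilon B.\tag{2}$$

**Case I: $\gamma\bar u_A<(1-4\varepsilon)B$ for some type $A$.** The typical agents of this type can afford $(1-\varepsilon)B$ of their private slots. By (2), they block.

**Case II: $\gamma\bar u_A\ge(1-4\varepsilon)B$ for all types.** All types have the same number of labels. So by (1), there is a label whose $r$ types have mean value of $\bar u_A$ at most $\mu B$. Let $S$ consist of the typical agents of these types. It can afford $(1-\varepsilon)rB$ events.

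The set $S$ takes the slot with this label in every window. This uses $rB/2$ events and gives each member agreement $B$. For each of its types $A$, it also takes $\lfloor\gamma\bar u_A-(1-4\varepsilon)B\rfloor+1$ private slots. The total number of events is at most
$$\frac{rB}2+r\big(\gamma\mu B-(1-4\varepsilon)B+1\big)\le rB\Big(\gamma\mu-\frac12+5\varepsilon\Big)\le(1-\varepsilon)rB.$$
Each member of type $A$ now has more than $\gamma\bar u_A+4\varepsilon B$. By (2), $S$ blocks. ∎

### 3.2 Computation

For general submodular utilities, hardness comes from the case of one agent [7]. One busy agent with unit-length events is easy to serve optimally, so PESBA needs its own argument. We use the theorem of Dinur and Steurer [5]: for every $\eta>0$, it is NP-hard to approximate Set Cover within $(1-\eta)\ln N$, where $N$ is the size of the instance.

**Theorem 2.** Fix $1\le\gamma<e/(e-1)$ and $K\ge0$. Unless P = NP, no polynomial time algorithm returns a $(\gamma,K)$-core outcome on every PESBA instance with unit-length events.

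*Proof.* Suppose that such an algorithm exists. Fix a rational $\varepsilon\in(0,1/2)$ with $1/\gamma-3\varepsilon>1-e^{-(1+\varepsilon)}+\varepsilon$, and choose the constant $B$ as in the previous proof.

Consider a set system whose universe $X$ can be covered by $k$ sets. Create $B$ windows, each with one slot per set, and $m=Bk$ events. There is one agent for each $a\in X^B$. In window $b$, she has one choice among the sets that contain $a_b$.

Run the algorithm. Suppose that it selects $k_b$ sets in window $b$, and that these cover a fraction $f_b$ of $X$. Let $\bar f$ be the mean of the $f_b$. By Chebyshev's inequality, at least a $1-\varepsilon$ fraction of the agents have agreement at most $(\bar f+\varepsilon)B$. These agents can afford a full cover in $(1-\varepsilon)B$ windows. They do not block, so $(1-\varepsilon)B\le\gamma(\bar f+\varepsilon)B+K$. Hence $\bar f\ge1/\gamma-3\varepsilon$.

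We claim that some window satisfies
$$1\le k_b\le k/\varepsilon\qquad\text{and}\qquad 1-f_b\le e^{-(1+\varepsilon)k_b/k}.$$
The mean of the $k_b$ is at most $k$, so at most $\varepsilon B$ windows have $k_b>k/\varepsilon$. If the claim failed, every other window would have $f_b\le1-e^{-(1+\varepsilon)k_b/k}$. Jensen's inequality would then give $\bar f\le1-e^{-(1+\varepsilon)}+\varepsilon$, a contradiction.

Take the sets of such a window, and repeat on the uncovered elements. Before the last round some element is uncovered, so at most $k\ln|X|/(1+\varepsilon)$ sets have been taken. The last round adds at most $k/\varepsilon$ sets.

We try every $k$, abandoning a value if no suitable window appears. For large $|X|$ this approximates Set Cover within $(1-\varepsilon/3)\ln|X|$. Instances with bounded $|X|$ can be solved exactly. Thus P = NP. ∎

## 4 Existence for Submodular Utilities

**Theorem 3.** There are absolute constants $\gamma<e/(e-1)$ and $K$ such that every instance with monotone submodular utilities and arbitrary costs, scaled as in Section 2, has a non-empty $(\gamma,K)$-core. In particular, this holds for PESBA with events of a common length.

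**Framework.** We first forget submodularity and treat each possible deviation as one object. A *bundle system* consists of $n$ agents, a finite set $\mathcal T$ of bundles, costs $c(T)>0$ and arbitrary values $v_i(T)\ge0$. We look for a threshold for each agent, such that few agents value any one bundle above their thresholds. We then try to deliver a large fraction of each threshold. The analysis has two steps.

1. We beat $1-1/e$ in every bundle system. This is the main step, and it is proved in Sections 4.1–4.3.

   **Lemma 1.** There is an absolute constant $\rho_0\in(1-1/e,1]$ such that every bundle system has thresholds $\tau_i\ge0$ and probabilities $z_T\in[0,1]$ with the following properties.

   * (a) $\sum_Tz_Tc(T)\le n$.
   * (b) $|\{i:v_i(T)>\tau_i\}|\le c(T)$ for every bundle $T$.
   * (c) If each bundle $T$ is drawn independently with probability $z_T$, then the best drawn bundle has expected value at least $\rho_0\tau_i$ for each agent $i$. The best value is $0$ if nothing is drawn.

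2. We pass from expectations to a single outcome, with a slack that does not depend on $n$. This is proved in Section 4.4.

   **Lemma 2.** Let $0<\varepsilon<1/2$, $0<\rho\le1$ and $V\ge1$. Suppose that thresholds $\tau_i\ge0$ and a random set $W_1\subseteq C$ satisfy:

   * (i) $|\{i:u_i(T)>\tau_i\}|\le(1-\varepsilon)c(T)$ for all $T\subseteq C$;
   * (ii) $\mathbb E\,c(W_1)\le(1-2\varepsilon)n$;
   * (iii) $\mathbb E\,u_i(W_1)\ge\rho\tau_i$ and $\operatorname{Var}u_i(W_1)\le V\,\mathbb E\,u_i(W_1)$ for all $i$.

   Then the $(\gamma,K)$-core is non-empty for $\gamma=1/((1-\varepsilon)\rho)$ and $K=2\gamma V/\varepsilon^5$.

*Proof of Theorem 3.* Fix a small $\varepsilon>0$ and put $\alpha=(1-\varepsilon)(1-2\varepsilon)$. Apply Lemma 1 to the non-empty subsets of $C$, with values $u_i(T)$ and costs $(1-\varepsilon)c(T)$. Property (b) gives (i).

Let $W_1$ be the union of independent samples $T(\alpha z_T)$, one for each bundle. Its expected cost is at most $\alpha n/(1-\varepsilon)$, which gives (ii).

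Replace the samples one at a time by all-or-nothing samples with the same probabilities. By (F2), applied with the other samples fixed, no replacement increases the expected utility. After all replacements, the set can be generated by drawing bundles as in (c) and keeping each with probability $\alpha$. Agent $i$'s best drawn bundle is kept with probability $\alpha$, so $\mathbb E\,u_i(W_1)\ge\alpha\rho_0\tau_i$.

Candidates belong to $W_1$ independently, and all marginal utilities lie in $[0,1]$. So (F3) and (F1) give
$$\operatorname{Var}u_i(W_1)\le\mathbb E\sum_o\big(u_i(W_1)-u_i(W_1\setminus\{o\})\big)^2\le\mathbb E\,u_i(W_1).$$
Lemma 2 applies with $V=1$ and $\rho=\alpha\rho_0$. Its factor $1/((1-\varepsilon)\alpha\rho_0)$ is below $e/(e-1)$ when $\varepsilon$ is a sufficiently small constant. ∎

### 4.1 Markets for Bundles

Fix a bundle system and give each agent a budget $B_i>0$.

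**Lemma 3.** Suppose that agent $i$ has bids $b_i(t,T)\ge0$ that are continuous in $t\in[0,1]$ and vanish at $t=0$. Then there are $t_i\in[0,1]$ and $x_T\ge0$ such that:

* $\sum_ib_i(t_i,T)\le c(T)$ for all $T$;
* $\sum_Tx_Tb_i(t_i,T)=B_i$ whenever $t_i<1$;
* $\sum_Tx_Tc(T)\le\sum_iB_i$.

*Proof.* Choose $\Lambda>\sum_iB_i/\min_Tc(T)$. On $[0,1]^n\times[0,\Lambda]^{\mathcal T}$, consider the map
$$t_i\mapsto t_i+B_i-\sum_Tx_Tb_i(t_i,T),\qquad x_T\mapsto x_T+\sum_ib_i(t_i,T)-c(T),$$
with each coordinate truncated to its interval. By Brouwer's theorem it has a fixed point.

If agent $i$ spent more than $B_i$ at this point, then $t_i=0$ and she would spend nothing. So she spends at most $B_i$, and she spends less only if $t_i=1$.

If the bids for $T$ exceeded $c(T)$, then $x_T=\Lambda$ and the total spending would exceed $\sum_iB_i$. If they are below $c(T)$, then $x_T=0$. Hence $\sum_Tx_Tc(T)$ equals the total spending. ∎

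**Lemma 4.** Let $d_i:(0,\infty)\to[0,\infty)$ be non-increasing functions. There are $\tau_i\ge0$ and $x_T\ge0$ with $\sum_Tx_Tc(T)\le\sum_iB_i$ and
$$\sum_{i:\,v_i(T)>\tau_i}d_i(v_i(T))\le c(T)\qquad\text{for all }T.$$
Moreover, if $\tau_i>0$, then $d_i(\tau_i)>0$ and $\sum_{T:\,v_i(T)\ge\tau_i}x_T\ge B_i/d_i(\tau_i)$.

*Proof.* As $t$ goes from $0$ to $1$, agent $i$ goes through her distinct positive values in decreasing order. At value $v$, she continuously raises her bid for all bundles of that value from $0$ to $d_i(v)$. Apply Lemma 3.

If $t_i=1$, put $\tau_i=0$. Otherwise let $\tau_i$ be the value being processed at time $t_i$. In both cases she bids $d_i(v)$ for every value $v>\tau_i$. In the second case she spends $B_i$, only on bundles of value at least $\tau_i$, and with bids of at most $d_i(\tau_i)$. ∎

With $B_i=1$ and $d_i\equiv1$, drawing $T$ with probability $1-e^{-x_T}$ gives the properties in Lemma 1 with the constant $1-1/e$. The next two subsections improve on this.

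### 4.2 The Complete Construction

Let $s=1-e^{-1/2}\approx0.3935$, and for $v>0$ define
$$w(v)=s\Big(0.9+\frac{0.1}v\Big).$$
The ratio $w(v)/v$ decreases strictly from $\infty$ to $0$. It equals $1$ at a point $v_0\in(1/3,1/2)$. For $v>v_0$ put
$$a(v)=-\ln\Big(1-\frac{w(v)}v\Big),\qquad\varphi(v)=\frac1{2a(v)},$$
and put $\varphi=0$ on $[0,v_0]$. The function $\varphi$ is continuous and unbounded, it is strictly increasing on $[v_0,\infty)$, and $\varphi(1)=1$.

To interpret these functions, suppose that an agent spends $1/2$ on bundles of value $v$ at price $\varphi(v)$. She buys a total amount $a(v)$, and her expected best value is $v(1-e^{-a(v)})=w(v)$. The term $0.1/v$ makes $w$ slightly decreasing. This will create the room that the middle phase needs.

The construction uses absolute constants $z>0$, $q>1$, $0<\ell<1$, $\delta>0$ and $0<\lambda<1/2$, with $qz<1/2$. They are chosen in Section 4.3. An agent whose values are all zero gets $\tau_i=0$ and is ignored. All random draws below are independent.

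**Phase 1.** Apply Lemma 3 with budgets $1/2$ and bids $\varphi(t\Theta v_i(T))$. Here $\Theta$ is so large that each agent has a bundle with $\varphi(\Theta v_i(T))>c(T)$. Then $0<t_i<1$ for all $i$. Lemma 1 is unaffected by rescaling an agent's values, so we replace $v_i$ by $t_i\Theta v_i$. Now
$$\sum_i\varphi(v_i(T))\le c(T)\quad\text{for all }T,\qquad\sum_Tx_T\varphi(v_i(T))=\frac12\quad\text{for all }i.\tag{3}$$
Draw each $T$ with probability $1-e^{-x_T}$.

The numbers $\mu_i(T)=2x_T\varphi(v_i(T))$ form a probability distribution on the bundles with $v_i(T)>v_0$. Define
$$\sigma_i=\mathbb E_{T\sim\mu_i}\big[1/v_i(T)\big]\in[0,3].$$

**Phase 2.** Initially, agent $i$ is *active* if $|\sigma_i-1|<\delta$. Repeat the following step while some bundle $T$ satisfies
$$q\cdot|\{i\text{ active}:v_i(T)\ge\ell\}|\ge c(T).$$
Draw $T$ with probability $z$. Whatever the result of the draw, each of the counted agents pays $qz$, stops being active, and becomes a *winner*.

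Each step reduces the number of active agents, so the phase ends. Let $\mathcal A$ be the set of agents that are still active. Then
$$q\cdot|\{i\in\mathcal A:v_i(T)\ge\ell\}|\le c(T)\qquad\text{for all }T.\tag{4}$$

**Phase 3.** Let $B_i=1/2-qz$ for winners and $B_i=1/2$ for all other agents. Apply Lemma 4 with
$$d_i(v)=\frac{\big(1-\varphi(v)/2-\lambda q\cdot\mathbf 1[i\in\mathcal A,\ v\ge\ell]\big)_+}{1/2-\lambda}.$$
This gives the thresholds $\tau_i$ and amounts $x'_T$. Draw each $T$ with probability $1-e^{-x'_T}$.

No decision depends on the result of a draw. Let $z_T$ be the probability that $T$ is drawn in at least one phase. These events are independent for different bundles.

### 4.3 Analysis of the Construction

*Proof of Lemma 1.* The expected cost of each phase is at most the budget given to it, and each agent contributes $1$ in total. This proves (a).

For (b), add the first inequality of (3), inequality (4), and the inequality of Lemma 4, with weights $1/2$, $\lambda$ and $1/2-\lambda$. The right-hand side is $c(T)$. By the definition of $d_i$, each agent with $v_i(T)>\tau_i$ contributes at least $1$ to the left-hand side.

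It remains to choose the constants so that (c) holds. We fix an agent and drop her index. Let $U$ be her expected best value.

**Step 1: a lower bound on $U$.** Let $Y$ be her best value in Phase 1. We have $x_T=\mu(T)a(v(T))$ whenever $v(T)>v_0$. By concavity of $t\mapsto1-e^{-t}$, for every $y\ge0$,
$$\Pr[Y>y]\ge1-\exp\big(-\mathbb E_\mu[a(v)\mathbf 1[v>y]]\big)\ge\mathbb E_\mu\Big[\frac{w(v)}v\mathbf 1[v>y]\Big].$$
We integrate over $y\ge0$ and over $y\ge\tau$. Writing $m(\sigma)=s(0.9+0.1\sigma)$, we get
$$\mathbb EY\ge m(\sigma),\qquad\mathbb E(Y-\tau)_+\ge\mathbb E_\mu\big[w(v)(1-\tau/v)_+\big]\ge0.9s(1-\tau\sigma)_+.\tag{5}$$

If $\tau\le1/2$, then $U\ge0.9s>0.7\tau$ and we are done. Otherwise $d(\tau)>0$, so $\varphi(\tau)<2$. We may therefore assume that $\tau\in I=[1/2,\varphi^{-1}(2)]$.

Let $Y'\ge Y$ be her best value after Phases 1 and 2. For a winner, $\mathbb EY'\ge(1-z)m(\sigma)+z\ell$.

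Phase 3 fails to draw a bundle of value at least $\tau$ with probability at most $e^{-B/d(\tau)}$, independently of $Y'$. So for every $\kappa\in[e^{-B/d(\tau)},1]$,
$$U\ge\kappa\,\mathbb EY'+(1-\kappa)\big(\tau+\mathbb E(Y'-\tau)_+\big).$$
Define
$$f(\sigma,\tau,\kappa)=1-\kappa+\frac{\kappa\,m(\sigma)+0.9s(1-\kappa)(1-\tau\sigma)_+}\tau.$$
By (5), for every such $\kappa$,
$$\frac U\tau\ge f(\sigma,\tau,\kappa)\quad\text{for every agent},\tag{6}$$
$$\frac U\tau\ge f(\sigma,\tau,\kappa)+\frac{\kappa z(\ell-m(\sigma))}\tau\quad\text{for a winner}.\tag{7}$$

For $\beta>0$ write $\kappa_\beta(\tau)=\exp\big(-\beta/(2-\varphi(\tau))\big)$, with value $0$ when $\varphi(\tau)=2$. This function is jointly continuous in $\beta>0$ and $\tau\in I$. Since $d(\tau)\le(2-\varphi(\tau))/(1-2\lambda)$, we may always take $\kappa=\kappa_{(1-2\lambda)B}(\tau)$.

**Step 2: without Phase 2, only one state is tight.** Substituting $m(\sigma)=w(\tau)+0.1s(\tau\sigma-1)/\tau$ gives
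$$f(\sigma,\tau,\kappa)=1-\kappa e^{-a(\tau)}+\frac s\tau\left[\frac{0.1\kappa}\tau(\tau\sigma-1)+0.9(1-\kappa)(1-\tau\sigma)_+\right].\tag{8}$$
Suppose that $\kappa\le e^{-1/4}<0.78$.

* If $\tau\sigma\ge1$, the bracket equals $0.1\kappa(\tau\sigma-1)/\tau$.
* If $\tau\sigma<1$, then $\tau\ge1/2$ shows that the bracket is at least $(0.9\cdot0.22-0.2\cdot0.78)(1-\tau\sigma)\ge0.04(1-\tau\sigma)$.

In both cases it is non-negative.

Now take $\kappa=\kappa_{1/2}(\tau)$, which is at most $e^{-1/4}$. With $\varphi=\varphi(\tau)$,
$$\kappa_{1/2}(\tau)e^{-a(\tau)}=\exp\Big(-\frac1{2(2-\varphi)}-\frac1{2\varphi}\Big)=\exp\Big(-\frac1{\varphi(2-\varphi)}\Big)\le\frac1e,\tag{9}$$
with equality only at $\tau=1$. At $\tau=1$, the bracket in (8) vanishes only for $\sigma=1$. Hence, on $[0,3]\times I$,
$$f(\sigma,\tau,\kappa_{1/2}(\tau))\ge1-1/e,\quad\text{with equality exactly at }\sigma=\tau=1.\tag{10}$$

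**Step 3: winners gain.** Consider the right-hand side of (7) in the limiting case $\sigma=q=\ell=1$ and $\lambda=0$:
$$F(z,\tau)=f\big(1,\tau,\kappa_{1/2-z}(\tau)\big)+\frac{\kappa_{1/2-z}(\tau)\,z(1-s)}\tau.$$
We claim that $F(z,\tau)>1-1/e$ for all $\tau\in I$ when $z>0$ is small enough.

At $\tau=1$ we have $\kappa_{1/2-z}(1)=e^{z-1/2}$, and so
$$F(z,1)=1-e^{z-1/2}(1-z)(1-s)=1-\frac{(1-z)e^z}e>1-\frac1e.\tag{11}$$

This gain is only of order $z^2$, so we must show that moving $\tau$ cannot cancel it. Fix a small closed interval $J$ centered at $1$, in the interior of $I$. By (8), (9) and the bounds on the bracket, there is $k>0$ with
$$F(0,\tau)\ge F(0,1)+k|\tau-1|\qquad\text{for }\tau\in J.$$
On each of the two closed halves of $J$, the function $F$ is smooth in $(z,\tau)$ for $z\in[0,1/4]$. Let $k'>0$ bound the absolute value of its mixed second derivative on both halves. Then
$$|F(z,\tau)-F(0,\tau)-F(z,1)+F(0,1)|\le k'z|\tau-1|.$$
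Therefore $F(z,\tau)\ge F(z,1)+(k-k'z)|\tau-1|$ on $J$. By (11), the claim holds on $J$ when $0<z\le\min\{k/k',1/4\}$.

On the closure of $I\setminus J$, (10) gives $F(0,\tau)>1-1/e$. By compactness and continuity, the inequality persists there for small $z$. This proves the claim, and we fix such a $z\le1/4$.

With $\kappa=\kappa_{(1-2\lambda)(1/2-qz)}(\tau)$, the right-hand side of (7) is jointly continuous in $(\sigma,q,\ell,\lambda,\tau)$. Since $I$ is compact, we can fix $q>1$ and $\ell<1$ close to $1$, and find $\delta_0,\lambda_0,\eta_1>0$, with the following property. If $\delta\le\delta_0$ and $\lambda\le\lambda_0$, then every winner has
$$U/\tau\ge1-1/e+\eta_1.$$

**Step 4: the other agents gain.** Fix $\delta\in(0,\delta_0]$ so small that $|\tau-1|<\delta$ implies $\tau\ge\ell$ and $2-\varphi(\tau)\le(1+q)/2$. Let $Q$ be the open square given by $|\sigma-1|<\delta$ and $|\tau-1|<\delta$. An agent who is not a winner has $B=1/2$.

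*Case I: $(\sigma,\tau)\notin Q$.* Inequality (10) is strict on the compact set $([0,3]\times I)\setminus Q$. So we can fix $0<\lambda\le\min\{\lambda_0,1/4\}$ and $\eta_2>0$ such that
$$f(\sigma,\tau,\kappa_{1/2-\lambda}(\tau))\ge1-1/e+\eta_2$$
on this set. By (6), $U/\tau\ge1-1/e+\eta_2$.

*Case II: $(\sigma,\tau)\in Q$.* The agent was active and did not win, so she belongs to $\mathcal A$. Also $\tau\ge\ell$. Put $D=2-\varphi(\tau)$, so that $q-D\ge(q-1)/2$. Then
$$0<d(\tau)=\frac{D-2\lambda q}{1-2\lambda}=D-\frac{2\lambda(q-D)}{1-2\lambda}\le D-\lambda(q-1).$$
Since $D\le2$, this gives $B/d(\tau)\ge1/(2D)+\lambda(q-1)/8$. We may therefore take $\kappa=\kappa_{1/2}(\tau)e^{-\lambda(q-1)/8}$ in (6). By (8) and (9),
$$U/\tau\ge1-e^{-1-\lambda(q-1)/8}.$$

None of the constants depends on the bundle system. So (c) holds with
$$\rho_0=\min\big\{0.7,\ 1-1/e+\eta_1,\ 1-1/e+\eta_2,\ 1-e^{-1-\lambda(q-1)/8}\big\}>1-1/e.\qquad∎$$

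### 4.4 From Expectations to a Single Outcome

*Proof of Lemma 2.* Put $K'=2V/\varepsilon^5$ and $\bar u_i=\mathbb E\,u_i(W_1)$. Call agent $i$ *unlucky* if $u_i(W_1)<(1-\varepsilon)\bar u_i-K'$. By Chebyshev's inequality, this has probability at most
$$\frac{V\bar u_i}{(\varepsilon\bar u_i+K')^2}\le\frac V{4\varepsilon K'}=\frac{\varepsilon^4}8.$$
By Markov's inequality, more than $\varepsilon^3n/4$ agents are unlucky with probability at most $\varepsilon/2$. Likewise, $c(W_1)>(1-\varepsilon)n$ has probability at most $(1-2\varepsilon)/(1-\varepsilon)\le1-\varepsilon$. Fix a realization in which neither happens, and let $\mathcal U$ be its set of unlucky agents.

Put $M=4/\varepsilon^2$, and choose $W\supseteq W_1$ to maximize
$$M\sum_{i\in\mathcal U}\ln(1+u_i(W))-c(W\setminus W_1).$$

**The outcome is affordable.** Let $o\in W\setminus W_1$, and put $g_{io}=u_i(W)-u_i(W\setminus\{o\})\le1$. Removing $o$ does not improve the objective, so
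$$c(o)\le M\sum_{i\in\mathcal U}\frac{g_{io}}{1+u_i(W)-g_{io}}\le M\sum_{i\in\mathcal U:\,u_i(W)>0}\frac{g_{io}}{u_i(W)}.$$
Summing over $o$ and using (F1) gives $c(W\setminus W_1)\le M|\mathcal U|\le\varepsilon n$. Hence $c(W)\le n$.

**No set blocks.** Suppose that $S$ blocks $W$ with $T$, which must be non-empty. Adding a candidate to $W$ does not improve the objective, and $\ln(1+y)\ge y/2$ on $[0,1]$. Summing over $T\setminus W$ and using submodularity,
$$\frac M2\sum_{i\in\mathcal U}\frac{(u_i(T)-u_i(W))_+}{1+u_i(W)}\le c(T).$$
We have $\gamma\ge1+\varepsilon$ and $K\ge1$, so the fraction is at least $\varepsilon$ for each $i\in S\cap\mathcal U$. Thus $|S\cap\mathcal U|\le\varepsilon c(T)/2$.

Each $i\in S\setminus\mathcal U$ satisfies
$$u_i(T)>\gamma(u_i(W)+K')\ge\gamma(1-\varepsilon)\bar u_i\ge\tau_i.$$
By (i), there are at most $(1-\varepsilon)c(T)$ such agents. Hence $|S|<c(T)$, a contradiction. ∎

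## 5 Agents with Agreeable Jobs

A job set is *agreeable* if it can be ordered so that both the release times and the deadlines are non-decreasing. This includes all feasible sets of rigid jobs.

**Theorem 4.** For every $\gamma>1$ there is a constant $K(\gamma)$ such that every PESBA instance with unit-length events and agreeable job sets has a non-empty $(\gamma,K(\gamma))$-core.

The idea is to replace independent draws by systematic sampling [15] along the timeline. Rounding prefix sums with a common offset is a standard device for multimodular functions [11]. We show that it loses nothing for agreeable jobs, and then perturb it to control the variance.

For $y\in[0,1]^H$, let $X(t)=y_1+\dots+y_t$. For $\theta\in[0,1)$, define
$$W(y,\theta)=\{t:\lfloor X(t)+\theta\rfloor>\lfloor X(t-1)+\theta\rfloor\}.$$

**Lemma 5.** Consider an agent with agreeable jobs and any distribution over her feasible job schedules. Let $\pi_t$ be the probability that slot $t$ is busy. For uniformly random $\theta$,
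$$\mathbb E\,u(W(y,\theta))\ge\sum_t\min\{y_t,1-\pi_t\}.$$

*Proof.* Split the jobs into unit jobs. Let $R(t)$ count those released by slot $t$, and let $D(t)$ count those due by slot $t$. Both sets are prefixes of the same order. So exactly $(D(b)-R(a))_+$ unit jobs have their interval inside $(a,b]$.

Write $W=W(y,\theta)$. Take a maximum matching of unit jobs to slots outside $W$, and extend it to a full schedule by augmenting paths. Matched slots stay matched. So the number of busy slots in $W$ equals the number of jobs that were initially unmatched.

By the deficiency form of Hall's theorem [12], this number equals $|J'|-|N(J')\setminus W|$ for some set $J'$ of unit jobs, where $N(J')$ is the union of their intervals. Split $N(J')$ into maximal intervals $(a,b]$. Each contains the interval of a job, so
$$|W|-u(W)\le\sum_{(a,b]}\big(D(b)-R(a)-(b-a)+|W\cap(a,b]|\big).\tag{12}$$

Put $Z(t)=X(t)+\pi_1+\dots+\pi_t-t$. Let $\hat X(t)=\lfloor X(t)+\theta\rfloor$ and $\hat Z(t)=\lfloor Z(t)+\theta\rfloor$. Feasibility gives $D(t)\le\pi_1+\dots+\pi_t\le R(t)$. Both bounds are integers, so
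$$\hat X(t)+D(t)-t\le\hat Z(t)\le\hat X(t)+R(t)-t.$$
Also $|W\cap(a,b]|=\hat X(b)-\hat X(a)$. Hence each term of (12) is at most $\hat Z(b)-\hat Z(a)$, and
$$|W|-u(W)\le\sum_t\big(\hat Z(t)-\hat Z(t-1)\big)_+.$$
The right-hand side has expectation $\sum_t(y_t+\pi_t-1)_+$, and $\mathbb E|W|=\sum_ty_t$. Subtracting proves the lemma. ∎

*Proof of Theorem 4.* Fix a small $\varepsilon>0$ and put $\alpha=(1-\varepsilon)(1-2\varepsilon)$. Apply Lemma 4 to the non-empty sets of slots, with values $u_i$, costs $(1-\varepsilon)c(T)$, budgets $1$ and $d_i\equiv1$. The thresholds satisfy condition (i) of Lemma 2. Put
$$y_t=\alpha\min\Big\{1,\sum_{T\ni t}x_T\Big\}.$$
Then $\sum_tc(t)y_t\le(1-2\varepsilon)n$.

Consider an agent with $\tau_i>0$. Her bundles of value at least $\tau_i$ have total amount at least $1$. So we can draw one of them in such a way that each $T$ has probability at most $x_T$. Take an optimal job schedule for the drawn bundle, and let $\pi_t$ be the probability that $t$ is busy. The probability that she attends slot $t$ is at most $\min\{y_t/\alpha,1-\pi_t\}$. Therefore
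$$\sum_t\min\{y_t,1-\pi_t\}\ge\alpha\tau_i.\tag{13}$$

**The random outcome.** Lay segments of lengths $y_1,\dots,y_H$ consecutively on $[0,\infty)$, and cover them with consecutive blocks of length $L=\lceil1/\varepsilon\rceil$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1)$.

View block $k$ as a circle. Delete from it an arc of length $\omega_k=(\theta_k-\theta_{k+1})\bmod1$, starting at an independent uniform position $p_k$. Let $y'_t$ be the surviving length of segment $t$, and put $W_1=W(y',\theta_1)$.

**Expectations.** The variables $\theta_1,\omega_1,\omega_2,\dots$ are independent and uniform, so $\theta_1$ is independent of $y'$. Since $y'\le y$, condition (ii) holds.

Each point is deleted with probability at most $\varepsilon$, so $\mathbb Ey'_t\ge(1-\varepsilon)y_t$. For $y_t>0$ we have $\min\{y'_t,1-\pi_t\}\ge(y'_t/y_t)\min\{y_t,1-\pi_t\}$. Lemma 5 and (13) now give
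$$\mathbb E\,u_i(W_1)\ge(1-\varepsilon)\alpha\tau_i.$$

**Variance.** Mark the points at which $\theta_1$ plus the surviving length so far reaches an integer. Almost surely, each segment has at most one mark, and $W_1$ consists of the slots whose segments are marked.

At the start of block $k$, the running total is congruent to $\theta_k$ modulo $1$. So the marks in block $k$ depend only on $\theta_k$, $\theta_{k+1}$ and $p_k$, and there are at most $L$ of them.

Let $Z=u_i(W_1)$, and let $Z_k$ be the utility after discarding the marks in blocks $k-1$ and $k$. Then $Z_k$ does not depend on $(\theta_k,p_k)$, and $0\le Z-Z_k\le2L$. Applying (F1) separately to even and odd $k$ gives $\sum_k(Z-Z_k)\le2Z$. By (F3), $\operatorname{Var}Z\le4L\,\mathbb EZ$.

Lemma 2 applies with $\rho=(1-\varepsilon)\alpha$ and $V=4L$. Its factor tends to $1$ as $\varepsilon\to0$, and its slack depends only on $\varepsilon$. ∎

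## 6 Conclusion

We studied core stability with constant additive slack, for busy agents with events of a common length and for monotone submodular utilities with costs. In both settings the existence threshold is at least $3/(3-\ln2)$ and strictly below $e/(e-1)$. Unless P = NP, the best guarantee that always exists cannot be achieved in polynomial time. For unit-length events and agreeable jobs, the threshold is $1$.

Several questions remain open. The first is the exact threshold, and whether it is the same for busy agents as for all submodular utilities. The second is whether a factor below $e/(e-1)$ is possible with a slack of one candidate. The third is how to treat a fixed list of events of different lengths, where a coalition's share is no longer a single budget.
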